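\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Dis}{\mathbb{D}}
\newcommand{\Mis}{\mathsf{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}
\title{Learning to Cache From One Short Message per Neighbor: Minimax Guarantees With Correlated Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A small-cell Base Station (sBS) sees few requests, so it should learn what to cache from its neighbors as well. Krishnendu et al. proved a high probability guarantee for a weighted average of caching strategies under demands that are correlated across time and sBSs. For a cache of $C$ files and a window of $\tau$ requests, the worst-case statistical error in that guarantee is at least of order $\sqrt{C/\tau}$, whatever the number $M$ of cooperating sBSs. In this paper, the error is reduced to the rate $\sqrt{C/(M\tau)}$ of pooled data, plus a second-order term. Each neighbor sends a single message of $\mathcal O(C\log M)$ bits, a length that depends neither on the library size nor on the window. The guarantee allows arbitrarily correlated bounded demands, unequal file sizes and arbitrary weights. It is linear in the discrepancy across time and in the mismatch across sBSs. For long windows, a matching lower bound determines the minimax trade-off between cache hit and message length, and shows that $\Theta(C\log M)$ bits per link are necessary and sufficient for the pooled rate.
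\end{abstract}

\section{Introduction}
Caching at an sBS relieves the backhaul only if the sBS can predict its demands. Popularities drift, so only recent requests are relevant, and a small cell receives few of them. Neighboring sBSs hold more data, but the links to them are narrow and the library is large.

Krishnendu et al.~\cite{source} studied this problem without stationarity or independence assumptions. Following the online-to-batch conversion of \cite{km16}, they average caching strategies over time and over sBSs. Their main result \cite[Theorem III.1]{source} bounds the conditional expected hit in the next slot in terms of a regret, a discrepancy, a mismatch and a martingale deviation. The worst-case regret of caching is of order $\sqrt{C\tau}$ \cite{paschos,sinha}, and neither the regret nor the deviation decreases with the number of neighbors. Hence the theorem does not establish a gain from cooperation, although the sBSs exchange one real number per file.

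Weighted empirical risk minimization under non-stationarity is analyzed in \cite{km20,brock}, and the window is adapted to unknown drift in \cite{mu,hw}. These results concern a learner that holds all the data, so a network can use them only by shipping its requests.

The closest work on limited links concerns distribution estimation from many independent and identically distributed (i.i.d.) samples per terminal. Acharya et al.~\cite{multi} treat total variation loss. Yuan, Guo and Huang~\cite{yuan} treat $\ell^p$ losses. For fixed $p>2$ and $N$ files, their interactive protocols reach the pooled rate with roughly $\min\{N,\tau\}^{2/p}$ bits per link, provided that the total budget exceeds $\min\{N,\tau\}$. For arbitrary counts, the protocols of \cite{hylc} estimate frequencies to accuracy $\varepsilon$ at total cost $\mathcal O(M+\sqrt M/\varepsilon)$. At the accuracy $(CM\tau)^{-1/2}$ relevant here, this is $\mathcal O(\sqrt{C\tau})$ per link. All these costs grow with the library or with the window.

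The contributions of this paper are as follows.
\begin{itemize}
\item Both bounds of \cite[Theorem III.1]{source} are strengthened in Theorem~\ref{thm:main}. The regret and the penalty on non-uniform weights disappear, and the statistical error becomes that of pooled data. Unrelated neighbors cost at most a constant factor over the guarantee for local learning.
\item The guarantee is attained with one message of $\mathcal O(C\log M)$ bits per neighbor. The message contains no file names.
\item Theorem~\ref{thm:lower} gives a matching lower bound. For long windows and budgets of $B\gtrsim C+\log M$ bits, the minimax loss is of order
\[
\Delta+\sqrt{\frac{C}{M\tau}\Big(1+\frac{C\log M}{B}\Big)},
\]
where $\Delta$ bounds the discrepancy and the mismatch.
\end{itemize}

Several tools are borrowed. Modulo quantization with side information is used in \cite{wz}. Telescoping residues across dyadic scales is the device of \cite{miao} for non-adaptive estimation of a scalar mean; see also \cite{ls}. Bits are allocated according to popularity in \cite{cko,yuan}, by means of interaction. Here interaction is replaced by a retrieval data structure \cite{dp}. The lower bound adapts the information arguments of \cite{bgmnw,acst}, and a logarithmic price for non-interaction in sparse mean estimation was shown in \cite{acst}.

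\section{System Model}
Fix an sBS $b$. Let $\mathcal P$ consist of $b$ and its neighbors, and let $M=|\mathcal P|$. The library has $N$ files of sizes $\mathcal L_f\in(0,1]$, and the cache has size $C\ge1$. The demand vector of sBS $j$ in slot $t$ is $D_{j,t}\in[0,h]^N$, with $\sum_fD_{j,t,f}\le R$ and $h\le R$. Thus $R$ bounds the requests per slot, and $h$ bounds those for one file. The joint law of the demands is arbitrary.

The information available at $b$ after slot $t$, including received messages and public random coins, is denoted by $Z_{b,1}^t$. Logarithms are natural, and $c$ denotes an absolute constant that may change from line to line.

\subsection{Caching Policy}
As in \cite{source}, coded caching allows a fraction of each file to be stored. The set of strategies is $\mathcal C=\{\pi\in[0,1]^N:\sum_f\mathcal L_f\pi_f\le C\}$. Write
\[
\ip{\pi}{v}=\sum_f\mathcal L_f\pi_fv_f,\qquad \norm{v}=\max_{\pi\in\mathcal C}|\ip{\pi}{v}|.
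\]
The hit in slot $t$ is $\mathcal R_{b,t}(\pi)=\ip{\pi}{D_{b,t}}$, and $H_{\max}$ bounds the hit at every sBS.

After slot $T$, each neighbor sends $B$ bits to $b$. The message depends only on the sender's demands and on fresh public coins. Then $b$ selects $\hat\pi\in\mathcal C$. Such a rule is called a \emph{$B$-bit scheme}.

\subsection{Problem Statement}
Let $\mu_t=\E[D_{b,t}\mid Z_{b,1}^{t-1}]$ and $\mu=\mu_{T+1}$, so that $\E[\mathcal R_{b,T+1}(\hat\pi)\mid Z_{b,1}^T]=\ip{\hat\pi}{\mu}$. The aim is to certify this conditional hit and to minimize the \emph{loss}
\[
\max_{\pi\in\mathcal C}\ip{\pi}{\mu}-\ip{\hat\pi}{\mu}.
\]

\section{Distributed Coded Caching With Short Messages}
Fix probability vectors $\alpha_j=(\alpha_{j,t})_{T-\tau<t\le T}$ for $j\in\mathcal P$, and a probability vector $w=(w_j)_{j\in\mathcal P}$. Put $\omega_{j,t}=w_j\alpha_{j,t}$ and $X_j=\sum_t\alpha_{j,t}D_{j,t}$.

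\textbf{Definition (Discrepancy):} The discrepancy across time is
\[
\Dis=\sup_{(\pi_t)\in\mathcal C^\tau}\Big|\sum_t\alpha_{b,t}\ip{\pi_t}{\mu-\mu_t}\Big|.
\]
This is the discrepancy of \cite{source}, with the slots indexed as in the proof given there. The vector $\nu=\sum_t\alpha_{b,t}\mu_t$ satisfies $\norm{\mu-\nu}\le\Dis$.

\textbf{Definition (Mismatch):} Order the pairs $(t,j)$ lexicographically, and let
\[
\nu_j=\sum_t\alpha_{j,t}\,\E[D_{j,t}\mid\text{all demands preceding }(t,j)].
\]
The mismatch across sBSs is
\begin{equation}\label{eq:mis}
\Mis=\min_{\theta\ge0}\Big\{C\theta+\sum_jw_j\sum_f\mathcal L_f\big(|\nu_{j,f}-\nu_f|-\theta\big)_+\Big\}.
\end{equation}

The mismatch is at most $4\max_j\norm{\nu_j-\nu}$, so it is small when every strategy has a similar conditional hit at all sBSs. To see this, take $\theta=2\max_j\norm{\nu_j-\nu}/C$. For each $j$, the files with a positive summand fit in the cache and contribute at most $C\theta$. Correlation between sBSs within a slot is charged to $\Mis$. Some such charge is unavoidable, since neighbors that see identical requests cannot help.

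The following parameters are used for a confidence level $\delta\in(0,1)$:
\[
n=\frac{R}{h\max_{j,t}\alpha_{j,t}},\quad m=\frac1{\max_jw_j},\quad
\ell=\log\frac{eM}{\delta},\quad\gamma=\frac{\ell}{\log(em)},\quad\kappa=C+\log\frac1\delta .
\]
Here $n$ is the effective number of requests per sBS, and $m$ is the effective number of sBSs. The main result is proved in Section~\ref{sec:upper}.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,c$ with the following property. Let $B\ge c_0\ell$, and put
\[
S=\sqrt{2ChR}+H_{\max}\sqrt{\log\frac{16}\delta},\qquad
Q=R\left[\sqrt{\frac{\kappa}{nm}\Big(1+\frac{\kappa\gamma\ell}{B}\Big)}+\frac{\kappa\gamma\ell}{n}\right],
\]
\[
\mathcal E=\Dis+\min\big\{\,3S\norm{\alpha_b}_2,\;\;2S\norm{\omega}_2+c(\Mis+Q)\,\big\}.
\]
For every demand process, with probability at least $1-\delta$, the $B$-bit scheme of Section~\ref{sec:alg} returns $\hat\mu$ and $\hat\pi$ such that $\norm{\hat\mu-\mu}\le\mathcal E$ and
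\begin{align}
\E[\mathcal R_{b,T+1}(\hat\pi)\mid Z_{b,1}^T]&\ge\ip{\hat\pi}{\hat\mu}-\mathcal E,\label{eq:first}\\
\E[\mathcal R_{b,T+1}(\hat\pi)\mid Z_{b,1}^T]&\ge\max_{\pi\in\mathcal C}\E[\mathcal R_{b,T+1}(\pi)\mid Z_{b,1}^T]-2\mathcal E.\label{eq:second}
\end{align}
\end{theorem}

The \emph{basic setting} has unit file sizes, integer $C$, one request per slot and uniform weights. Substituting $h=R=H_{\max}=1$, $n=\tau$ and $m=M$ gives the following.

\begin{corollary}\label{cor:basic}
In the basic setting, with probability at least $1-\delta$, the loss is at most
\[
2\Dis+c_\delta\left[\Mis+\sqrt{\frac{C}{M\tau}\Big(1+\frac{C\log(eM)}{B}\Big)}+\frac{C\log(eM)}{\tau}\right],
\]
where $c_\delta$ depends only on $\delta$.
\end{corollary}

A comparison with \cite{source} requires one correction. The deviation term is printed there as $H_{\max}\norm{\alpha_b}_2\sqrt{(2/\tau)\log(1/\delta)}$, but Azuma's inequality does not give the factor $1/\tau$. Consider one sBS with two equally popular files, i.i.d. requests, and a strategy that always stores the first file. The printed first bound would make the mean of $\tau$ fair coins at most $1/2+\sqrt{2\log(1/\delta)}/\tau$ with probability $1-\delta$. This fails for $\delta<1/2$ and large $\tau$.

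Once this is corrected and the regret is set to its best worst-case order, the second bound of \cite{source} has error $2\Dis+\Theta(\sqrt{C/\tau})$ plus a mismatch term in the basic setting. The first entry of the minimum in $\mathcal E$ recovers this order with no mismatch term. The second entry divides the statistical error by $\sqrt M$ when the neighbors are similar and the window is long. Averaging locally learned strategies cannot do this, as explained in Section~\ref{sec:limits}.

The window need not be known. The next corollary is a cooperative counterpart of the guarantees in \cite{mu,hw}, obtained with the selection rule of \cite{gl}.

\begin{corollary}
Run the scheme with uniform $\alpha_j$ for every dyadic $\tau\le T$, with $\delta$ replaced by $\delta/(1+\log_2T)$. Let $\phi_\tau$ be the value of $2S\norm\omega_2+cQ$ for window $\tau$. Let $\beta_\tau$ be the largest value of $\Dis+c\Mis$ over the dyadic windows up to $\tau$. From these at most $(1+\log_2T)B$ bits per link, $b$ can choose $\hat\tau$ so that \eqref{eq:first} and \eqref{eq:second} hold with probability at least $1-\delta$, with $\mathcal E=5\min_\tau(\beta_\tau+\phi_\tau)$.
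\end{corollary}
\begin{IEEEproof}
Let $\Gamma_\tau=\max_{\tau'\le\tau}(\norm{\hat\mu_\tau-\hat\mu_{\tau'}}-2\phi_{\tau'})_+$, and let $\hat\tau$ minimize $\Gamma_\tau+2\phi_\tau$. Suppose that all runs succeed. Since $\phi_\tau$ decreases, $\Gamma_\tau\le2\beta_\tau$. Hence, for each $\tau$,
\[
\norm{\hat\mu_{\hat\tau}-\hat\mu_\tau}\le(\Gamma_{\hat\tau}+2\phi_{\hat\tau})+(\Gamma_\tau+2\phi_\tau)\le4(\beta_\tau+\phi_\tau).
\]
Now add $\norm{\hat\mu_\tau-\mu}\le\beta_\tau+\phi_\tau$.
\end{IEEEproof}

\subsection{Algorithm for Distributed Coded Caching}\label{sec:alg}
The local demand $X_{b,f}$ already gives the leading digits of the popularity of $f$, so neighbors supply only low-order digits. A file receives a number of short reports proportional to its popularity. Neighbors need not say which files they report on, because $b$ asks only about files that are popular at $b$. If such a file is unpopular at a neighbor, the answer is random, and the damage is charged to the mismatch.

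Measure demands in units of $h\max\alpha_{j,t}$. Then $\alpha_{j,t}D_{j,t,f}\in[0,1]$, $\sum_fX_{j,f}\le n$ and $R=n$. Set
\[
A=2^{11},\quad k=\min\Big\{\frac{B}{c_0\ell},\kappa\gamma\Big\},\quad
\epsilon=\sqrt{\frac{n\gamma}{mk}}+128A\gamma\ell,\quad y_0=\frac{\epsilon^2}{A\gamma\ell}.
\]
The \emph{levels} are $y_0,2y_0,4y_0,\ldots$, and $\lev(x)$ is the largest level not exceeding $\max\{x,y_0\}$. For a level $y$ and $i\ge0$, define
\begin{gather*}
\sigma^2=A\gamma y,\qquad \rho=\rho_y=2\sigma\sqrt\ell=2\epsilon\sqrt{y/y_0},\qquad s=\max\{\epsilon,8\sigma\},\\
q=192y/y_0,\qquad a_i=2^is,\qquad q_i=\lceil2^{-i}q\rceil.
\end{gather*}

Each pair $(f,y)$ has the reports listed below. Every report has its own public sender $J$, drawn from $w$, and its own public dither $U$, uniform on $[0,1]$. All draws are independent.
\begin{itemize}
\item \texttt{Coarse:} for each $i$ with $a_i\le\rho$, there are $q_i$ reports of value $\lfloor X_{J,f}/a_i\rfloor\bmod16$.
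\item \texttt{Fine} (only if $8\sigma>\epsilon$): for each $i$ with $4^i\le s/\epsilon$, there are $q_i$ reports of value $\lfloor X_{J,f}/s+U\rfloor\bmod2^{i+1}$.
\end{itemize}
A report is \emph{active} if $X_{J,f}\ge y/4$, and \emph{silent} otherwise. Each bit of each report has an independent public vector $u$, uniform in $\mathbb F_2^B$, and an independent public pad $u'$, uniform in $\mathbb F_2$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: Cache Placement}
\smallskip\hrule\smallskip
\begin{enumerate}
\item Each $j\in\mathcal P$ solves the equations $u^\top x_j+u'=(\text{value of the bit})$ over all bits of its active reports. It sends a solution $x_j\in\mathbb F_2^B$, or zero if there is none. The sBS $b$ reads any bit as $u^\top x_J+u'$.
\item If $X_{b,f}<y_0$, set $\hat X_f=X_{b,f}$. Otherwise, run the Subroutine with $y=\lev(X_{b,f})$, and let $\hat X_f$ be its output clipped to $[X_{b,f}-\rho,X_{b,f}+\rho]$.
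\item Set $\hat\mu=\hat X$ if $\norm{\hat X-X_b}\le2S\norm{\alpha_b}_2$, and $\hat\mu=X_b$ otherwise.
\item Return $\hat\mu$ and $\hat\pi\in\arg\max_{\pi\in\mathcal C}\ip\pi{\hat\mu}$.
\end{enumerate}
\smallskip\hrule\smallskip
\noindent\textbf{Subroutine $(f,y)$}
\smallskip\hrule\smallskip
\begin{enumerate}
\item Start with $z=X_{b,f}$, and visit the coarse scales in decreasing order. At scale $i$, decode each report as the point $a_iv\in[z-8a_i,z+8a_i)$ whose integer $v$ has the residue read. Replace $z$ by a median of these points.
\item If there are no fine reports, return $z$. Otherwise put $z_0=s\lfloor z/s\rfloor$.
\item Let $[V]_i\in[-a_i,a_i)$ be the residue of $V$ modulo $2a_i$, and let $[V]_{-1}=0$. For a fine report of scale $i$ read as $v$, compute $F_i=[sv-z_0]_i-[sv-z_0]_{i-1}$. Return $z_0+\sum_i\bar F_i$, where $\bar F_i$ is the average over the $q_i$ reports.
\end{enumerate}
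\smallskip\hrule\medskip

Encoding is Gaussian elimination, and the final step is a fractional knapsack problem.

\subsection{Limits of Distributed Caching}\label{sec:limits}
The following converse is proved in Section~\ref{sec:lower}.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_1,c_2>0$ with the following property. In the basic setting with $T=\tau$, let $B\ge C$, $\tau\ge c_1C\sqrt M$, $N\ge c_1CM^{1/4}$ and $\Delta\in[0,1]$. For every $B$-bit scheme, there is a demand process with $\Dis\le\Delta$ and $\Mis=0$ on which, with probability at least $1/15$, the loss is at least
\begin{equation}\label{eq:rate}
c_2\left[\Delta+\sqrt{\frac{C}{M\tau}\Big(1+\frac{C\log(eM)}{B}\Big)}\,\right].
\end{equation}
The value $B=\infty$ is allowed. If $N\ge C2^{MB+2}$, the term $C/\tau$ may be added inside the brackets.
\end{theorem}

Suppose in addition that $\tau\ge CM\log^2(eM)$ and $B\ge c_0\ell$, and take $\delta=1/20$. Then Corollary~\ref{cor:basic} matches \eqref{eq:rate} up to an absolute constant over all processes with $\Dis+\Mis\le\Delta$. In particular, $\Theta(C\log M)$ bits per link are necessary and sufficient for the pooled rate as $M$ grows.

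For $M=1$, the proof gives a prior on i.i.d. demands under which every locally learned strategy has expected loss $\Omega(\sqrt{C/\tau})$. The hit is linear in the strategy. Therefore every fixed weighted average of locally learned strategies also has expected loss $\Omega(\sqrt{C/\tau})$, for any number of neighbors.

\section{Remarks and Future Directions}
One message of $\mathcal O(C\log M)$ bits per neighbor gives the minimax performance of pooled request logs, and the guarantee degrades linearly with the discrepancy and the mismatch. Optimality is claimed only in the range stated after Theorem~\ref{thm:lower}. For shorter windows, a logarithmic gap remains in the term $C/\tau$. Budgets below $C$ bits and interactive schemes are not characterized. The constants were chosen for the proof and are large, and no simulations are reported. Tuning the scheme for real traces is left for future work.

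\section{Proof of Theorem \ref{thm:main}}\label{sec:upper}
The units of Section~\ref{sec:alg} are used. The definitions give $k\ge1$, $1\le\gamma\le\ell$ and
\begin{equation}\label{eq:par}
y_0\ge128\epsilon\ge A\ell,\quad\rho_y\le y/64,\quad n\le M\kappa\epsilon^2,\quad\frac n{my_0}\le Ak\ell,\quad\kappa\epsilon\le cQ.
\end{equation}
Introduce an extra index $0$ with $X_0=X_b$ and $\nu_0=\nu$. Put $\xi_j=X_j-\nu_j$ and $\bar\xi=\sum_{j\in\mathcal P}w_j\xi_j$. Each $\xi_j$ is a sum of martingale differences, in the local filtration for $j=0$ and in the lexicographic one otherwise. The variance of a $[0,1]$-valued variable is at most its mean, so
\begin{equation}\label{eq:var}
\sum_f\E\xi_{j,f}^2\le\sum_f\E\nu_{j,f}\le n.
\end{equation}

\subsection{Deviation of the Weighted Demands}
Each of the bounds
\begin{equation}\label{eq:dev}
\norm{\bar\xi}\le S\norm\omega_2,\qquad\norm{\xi_0}\le S\norm{\alpha_b}_2
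\end{equation}
fails with probability at most $\delta/8$. This follows by converting a regret bound into a tail bound, as in \cite{rs}.

Write $\bar\xi=\sum_i\omega_i\zeta_i$, where the $\zeta_i$ are the conditionally centered demand vectors. Then $\ip{\zeta_i}{\zeta_i}\le2hR$, and $\ip\pi\pi\le C$ on $\mathcal C$. Projected gradient ascent in this inner product, started at zero with step $\eta$, gives predictable $\pi_i\in\mathcal C$ with
\[
\max_{\pi\in\mathcal C}\ip\pi{\bar\xi}\le\sum_i\omega_i\ip{\pi_i}{\zeta_i}+\frac C{2\eta}+\eta hR\norm\omega_2^2.
\]
The best $\eta$ makes the last two terms sum to $\sqrt{2ChR}\norm\omega_2$. The $i$th summand has conditional range at most $\omega_iH_{\max}$. By the Azuma--Hoeffding inequality, the sum exceeds $H_{\max}\norm\omega_2\sqrt{\log(16/\delta)}$ with probability at most $\delta/16$. The same argument applies to $-\bar\xi$ and $\pm\xi_0$.

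\subsection{Solvability of the Encoding Equations}
Call everything up to slot $T$, other than the fresh coins, the \emph{data}. Condition on the data, and let $b_j$ be the number of active bits of $j$. A report of scale $i$ has at most $i+4$ bits. Every scale in use has $2^i\le q$, so $q_i\le2^{1-i}q$. Since $e^{1/2}<2$,
\[
\log\E e^{b_j/2}\le w_j\sum_f\sum_{y\le4X_{j,f}}\sum_{i\ge0}2^{2-i}q\,e^{(i+4)/2}\le\frac{cn}{my_0}\le ck\ell,
\]
with $c$ independent of $c_0$. A set of at most $B/2$ uniform vectors in $\mathbb F_2^B$ is linearly dependent with probability at most $2^{-B/2}$. Hence some system is unsolvable with probability at most $M(e^{ck\ell-B/4}+2^{-B/2})$. As $B\ge c_0k\ell$, this is at most $\delta/8$ for large $c_0$.

The rest of the proof concerns the \emph{ideal run}, in which all active bits are read correctly. It agrees with the actual run whenever all systems are solvable. The pads of silent bits enter no message, so silent bits are read as independent fair coins. Consequently, given the data, the reports of the ideal run are independent.

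\subsection{Spread of the Noise Across sBSs}
In the next lemma, $\mathcal J$ is either $\mathcal P$ with weights $w$, or a single index of $\mathcal P\cup\{0\}$ with weight one. Let $m'$ be the reciprocal of the largest weight, $\gamma'=\ell/\log(em')$ and $\varsigma^2=A\gamma'y$. Call $f$ \emph{$y$-regular} for $\mathcal J$ if
\[
\sum_{j\in\mathcal J}w_j\one\{\nu_{j,f}\le8y,\ |\xi_{j,f}|>x\}\le e^{2-x^2/\varsigma^2}\qquad\text{for all }x\ge0.
\]

\begin{lemma}\label{lem:reg}
For each level $y$, the expected number of files that are not $y$-regular is at most $|\mathcal J|ne^{-6\ell}/y$.
\end{lemma}
\begin{IEEEproof}
Let $\vartheta_f$ be the first step at which a partial sum of some $\xi_{j,f}$, $j\in\mathcal J$, reaches $\sqrt y$ in absolute value. If this never happens, $f$ is regular. Kolmogorov's maximal inequality and \eqref{eq:var} give
\[
\sum_f\Prb(\vartheta_f<\infty)\le|\mathcal J|n/y.
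\]
It thus suffices to bound the probability of irregularity by $e^{-6\ell}$, conditionally on the history at a finite $\vartheta_f$. At that step, all partial sums are at most $2\sqrt y$ in absolute value.

Let $\xi_j'$ and $\nu_j'$ be the parts of $\xi_{j,f}$ and $\nu_{j,f}$ accumulated afterwards. For $Y\in[0,1]$ and $|\lambda|\le1$, one has $\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2\E Y}$. Hence, for every $I\subseteq\mathcal J$ and every choice of signs,
\[
\E\exp\sum_{j\in I}(\pm\lambda\xi_j'-\lambda^2\nu_j')\le1.
\]
Let $4\sqrt y\le x\le32y$ and $E_j=\{\nu_{j,f}\le8y,|\xi_{j,f}|>x\}$. On $E_j$, $|\xi_j'|>x/2$. Taking $\lambda=x/(32y)$ and summing over signs gives
\[
\Prb\Big(\bigcap_{j\in I}E_j\Big)\le p^{|I|},\qquad p=2e^{-x^2/(128y)}.
\]
For $\eta\ge0$, expanding $\prod_j(1+(e^{\eta m'w_j}-1)\one_{E_j})$ shows that its mean is at most $\exp(m'p(e^\eta-1))$. The Chernoff bound then gives, for $v\ge p$,
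\[
\Prb\Big(\sum_jw_j\one_{E_j}\ge v\Big)\le(ep/v)^{m'v}.
\]

Apply this with $x=\varsigma\sqrt i$ and $v=e^{1-i}$ for the integers $1\le i\le\log(em')$. Then $ep/v\le e^{-8\gamma'i}$. Also $m'ie^{1-i}\ge\log(em')$, because $ie^{1-i}$ decreases on $[1,\infty)$. So each of these at most $\ell$ events has probability at most $e^{-8\ell}$. For $i=\lfloor\log(em')\rfloor+1$, the probability that any $E_j$ occurs is at most $2Me^{-16\ell}$. All these values of $x$ lie in $[4\sqrt y,32y]$, since $y\ge A\ell$.

The total probability is at most $e^{-6\ell}$. Outside these events, regularity follows by monotonicity in $x$, the range $x<\varsigma$ being trivial.
\end{IEEEproof}

Call $f$ \emph{exceptional at $j$} if $|\xi_{j,f}|>\rho_y$ for $y=\lev(X_{j,f})$. Such a file is irregular for $\{j\}$ at some level. Indeed, if $\nu_{j,f}\le8y$, it is irregular at level $y$, because $\rho_y\ge2\sqrt{A\ell y}$. Otherwise $y'=\lev(\nu_{j,f})\ge8y$, so $|\xi_{j,f}|\ge3y'/4>\rho_{y'}$, and it is irregular at level $y'$.

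Summing Lemma~\ref{lem:reg} over levels bounds the expected number of exceptional files at $j$ by $2ne^{-6\ell}/y_0$. Let $\Xi_j$ be the sum of $|\xi_{j,f}|$ over these files. The Cauchy--Schwarz inequality, \eqref{eq:var} and \eqref{eq:par} give
\begin{equation}\label{eq:Xi}
\E\Xi_j\le\sqrt2\,ne^{-3\ell}/\sqrt{y_0}\le cM\ell e^{-3\ell}\kappa\epsilon\le c\delta\kappa\epsilon.
\end{equation}

\subsection{Error for One File}
Define
\[
r_{j,f}=2|\nu_{j,f}-\nu_f|+|\xi_{j,f}|\one\{f\text{ is exceptional at }j\},\qquad\bar r_f=\sum_{j\in\mathcal P}w_jr_{j,f}.
\]
If $X_{b,f}\ge y_0$, use the coarse reports at level $\lev(X_{b,f})$ to define
\[
W_f=\sum_i\frac{a_i}{q_i}\,\#\{\text{reports of scale }i\text{ with }r_{J,f}>a_i/2\}.
\]
Otherwise put $W_f=0$.

\begin{lemma}\label{lem:file}
Condition on the data. Suppose that $X_{b,f}\ge y_0$, that $f$ is not exceptional at $0$, and that $f$ is $y$-regular for $\mathcal P$ at $y=\lev(X_{b,f})$. With probability at least $1-4e^{-6\ell}$,
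\begin{equation}\label{eq:file}
|\hat X_f-\nu_f|\le|\bar\xi_f|+c(\epsilon+\bar r_f+W_f).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Drop the index $f$. Since $|X_b-\nu|\le\rho$, clipping cannot increase the error, and $3y/4\le\nu\le3y$. In particular, every silent report has $|X_J-\nu|>y/2$.

Put $g_j=|\xi_j|\one\{\nu_j\le8y\}$. Then
\begin{equation}\label{eq:split}
|X_j-\nu|\le g_j+r_j,\qquad\Prb(g_J>x)\le e^{2-x^2/\sigma^2}.
\end{equation}
The second claim is regularity. The first is immediate unless $\nu_j>8y$ and $f$ is not exceptional at $j$. In that case \eqref{eq:par} gives $|\xi_j|\le(\nu_j+|\xi_j|)/64$, so $|\xi_j|\le\nu_j-\nu$, and the claim follows.

\emph{Coarse stage.} Call a report of scale $i$ good if $|X_J-\nu|\le a_i$. Good reports are active. Say that the scale fails if at least half of its reports are not good.

Suppose that $|z-\nu|\le4a_i$ on entering scale $i$; this holds at the largest scale. A good report is then decoded as $a_i\lfloor X_J/a_i\rfloor$, which is within $2a_i$ of $\nu$. Unless the scale fails, the new $z$ is also within $2a_i$ of $\nu$, which is the condition needed at the next scale. Thus the final error is at most $2s$ if no scale fails. This also holds when there is no coarse scale, since then $\rho<s$. Scale $i$ always moves $z$ by at most $8a_i$. So if the first failure is at scale $i$, the final error is at most $20a_i$.

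By \eqref{eq:split} and $a_i\ge8\sigma$, the probability that at least a quarter of the reports of scale $i$ have $g_J>a_i/2$ is at most
\[
2^{q_i}\exp\Big(\frac{q_i}4\Big(2-\frac{a_i^2}{4\sigma^2}\Big)\Big)\le\exp\Big(-\frac{q_ia_i^2}{32\sigma^2}\Big)\le e^{-6\ell2^i}.
\]
These probabilities sum to at most $2e^{-6\ell}$. Outside these events, a failure at scale $i$ forces a quarter of its reports to have $r_J>a_i/2$, and hence $a_i\le4W$. Therefore
\begin{equation}\label{eq:coarse}
|z-\nu|\le2s+80W.
\end{equation}
If $8\sigma\le\epsilon$, then $s=\epsilon$ and the lemma is proved.

\emph{Fine stage.} Now $s=8\sigma$ and $q=3\ell s^2/\epsilon^2$. Condition on coarse reports satisfying \eqref{eq:coarse}. The largest fine scale $a_*$ satisfies $s^3/(4\epsilon)<a_*^2\le s^3/\epsilon$. By \eqref{eq:par}, $s^2\le\epsilon y/2$ and $s\le y/16$, so $a_*\le y/2$. Put
\[
V=s\lfloor X_J/s+U\rfloor-z_0,\quad G=g_J+4s,\quad G'=r_J+80W,\quad\Theta=G+G'.
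\]
Then $|V|\le\Theta$, $\E G^3\le cs^3$, and $z_0+\E V=\bar X:=\sum_jw_jX_j$. An active report gives $F_i=[V]_i-[V]_{i-1}$. A silent report has $\Theta\ge a_*$. Always $|F_i|\le2a_i$, and for $i\ge1$, $F_i\ne0$ implies $\Theta\ge a_{i-1}$.

To compute the bias, one may use the same $(J,U)$ at all scales. If $\Theta<a_*$, the sum $\sum_iF_i$ telescopes to $V$. Otherwise $|\sum_iF_i-V|\le5\Theta$. Since $\Theta\one\{\Theta\ge a_*\}\le8G^3/a_*^2+2G'$,
\[
\Big|z_0+\sum_i\E F_i-\bar X\Big|\le c(\epsilon+\E G').
\]

The sum $\sum_i\bar F_i$ consists of independent terms of magnitude at most $2a_i/q_i\le2a_*^2/(sq)\le\epsilon/\ell$. Its variance is at most
\begin{align*}
\frac4{sq}\sum_ia_i^3\,\Prb(F_i\ne0)&\le\frac c{sq}\big(s^3+\E\min\{\Theta,a_*\}^3\big)\\
&\le\frac c{sq}\big(s^3+a_*^2\E G'\big)\le\frac c\ell\big(\epsilon^2+\epsilon\E G'\big).
\end{align*}
By Bernstein's inequality, it is within $c(\epsilon+\E G')$ of its mean with probability at least $1-2e^{-6\ell}$. Finally, $\E G'=\bar r+80W$ and $|\bar X-\nu|\le|\bar\xi|+\bar r$.
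\end{IEEEproof}

\subsection{Summation Over Files}
Inequality \eqref{eq:file} holds for every file once a term $e_f$ is added to its right side, as follows.
\begin{itemize}
\item If $f$ is exceptional at $0$, its error is at most $e_f:=2|\xi_{0,f}|$, by clipping.
\item Otherwise, if $X_{b,f}<y_0$, its error is at most $\rho_{y_0}=2\epsilon$. Put $e_f=0$.
\item Otherwise, its error is at most $2\rho_y$ for $y=\lev(X_{b,f})$. Put $e_f=2\rho_y$ if $f$ is not $y$-regular for $\mathcal P$ or if \eqref{eq:file} fails, and $e_f=0$ in the remaining case.
\end{itemize}
At most $n/y$ files have $X_{b,f}\ge y$. The two lemmas, \eqref{eq:Xi} and \eqref{eq:par} give
\[
\E\sum_fe_f\le2\E\Xi_0+\sum_y2\rho_y\frac{(M+4)ne^{-6\ell}}y\le c\delta\kappa\epsilon+cM^2\ell^2e^{-6\ell}\kappa\epsilon\le c\delta\kappa\epsilon.
\]
By Markov's inequality, with probability at least $1-\delta/8$,
\begin{equation}\label{eq:markov}
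\sum_fe_f+\sum_jw_j\Xi_j\le c\kappa\epsilon.
\end{equation}

Let $\theta$ attain the minimum in \eqref{eq:mis}. Then $C\theta\le\Mis$, and
\[
\Sigma:=\sum_f\mathcal L_f\sum_jw_j(r_{j,f}-2\theta)_+\le2\Mis+\sum_jw_j\Xi_j.
\]
Let $W_f'$ be the part of $W_f$ from the scales with $a_i>8\theta$, so that $W_f\le16\theta+W_f'$. At these scales, $r>a_i/2$ implies $a_i<4(r-2\theta)$. Summing a geometric series gives $\E[\sum_f\mathcal L_fW_f'\mid\text{data}]\le8\Sigma$.

Given the data, $\sum_f\mathcal L_fW_f'$ is a sum of independent nonnegative terms, each at most $a_i/q_i\le\rho^2/(sq)\le\epsilon$. By the Chernoff bound, it is at most $16\Sigma+\epsilon\log(8/\delta)$ with probability at least $1-\delta/8$.

Intersect this event with \eqref{eq:dev}, \eqref{eq:markov} and solvability. The total failure probability is at most $5\delta/8$. For any $\pi\in\mathcal C$, splitting $\bar\xi$ by sign gives $\sum_f\mathcal L_f\pi_f|\bar\xi_f|\le2\norm{\bar\xi}$. Hence
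\begin{align*}
\norm{\hat X-\nu}&\le2\norm{\bar\xi}+c\Big(C\epsilon+C\theta+\Sigma+\sum_f\mathcal L_fW_f'\Big)+\sum_fe_f\\
&\le2S\norm\omega_2+c(\Mis+Q).
\end{align*}

Step 3 of Algorithm 1 and \eqref{eq:dev} ensure that $\norm{\hat\mu-\nu}\le3S\norm{\alpha_b}_2$. If that step rejects $\hat X$, then $\norm{\hat X-\nu}>S\norm{\alpha_b}_2\ge\norm{X_b-\nu}$. So $\norm{\hat\mu-\nu}\le\norm{\hat X-\nu}$ in either case. Adding $\norm{\mu-\nu}\le\Dis$ gives $\norm{\hat\mu-\mu}\le\mathcal E$, and hence \eqref{eq:first}. Since $\hat\pi$ maximizes $\ip\cdot{\hat\mu}$, \eqref{eq:second} follows. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
The notation of this section is independent of Sections~\ref{sec:alg} and~\ref{sec:upper}. It suffices to prove each term of the bound separately.

Every construction uses $C$ groups of $K$ files, with at most one \emph{planted} file $V_i$ in group $i$. The value $V_i=0$ means that there is none, and $\hat\pi_{i,0}=0$. Let
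\[
L=\sum_{i:V_i\ne0}(1-\hat\pi_{i,V_i})\in[0,C].
\]
If $\E L\ge C/8$ under a prior on $V$, then $\Prb(L\ge C/16)\ge1/15$ for some fixed $V$. The estimates of $\E L$ below hold for every value of the public coins.

\subsection{The Statistical and Communication Terms}
Let the $V_i$ be independent, equal to $0$ with probability $1/2$, and otherwise uniform on $\{1,\ldots,K\}$. Planted files have weight $1+\eta$, and the other files in the groups have weight $1$. All requests are i.i.d., with probabilities proportional to the weights. Put $\lambda=2\tau/(CK)$ and $\eta=\sqrt{\beta/\lambda}$. The parameters $K$ and $\beta\le1$ are chosen below, and the hypothesis on $\tau$ will ensure $\lambda\ge K$. For fixed $V$, $\Dis=\Mis=0$, and the loss is at least $\eta L/(2CK)$.

Give each sBS independent Poisson counts with means $\lambda$ times the weights. It can order these requests at random and run the scheme on the first $\tau$. Some sBS has too few requests with probability at most $Me^{-\tau/4}\le1/8$. It therefore suffices to prove $\E\sum_i\hat\pi_{i,V_i}\le C/4$ in the Poisson model, since then $\E L\ge C/2-C/4-C/8=C/8$ in the original model.

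Apply the Donsker--Varadhan inequality to $\hat\pi_{i,V_i}\log K$, and use $K^x\le1+Kx$ on $[0,1]$. Summing over the independent $V_i$ gives
\begin{equation}\label{eq:fano}
(\log K)\,\E\sum_i\hat\pi_{i,V_i}\le I(V;\hat\pi)+C/2.
\end{equation}
The sBSs are independent given $V$. So $I(V;\hat\pi)$ is at most the information in the counts of $b$ plus the sum of the informations in the messages. Let $Y=(Y_1,\ldots,Y_C)$ be the counts of one sBS, arranged by group. Comparison with the law having no planted file gives
\begin{equation}\label{eq:raw}
I(V;Y)\le\tfrac C2\,\mathrm{KL}\big(\mathrm{Poi}(\lambda+\lambda\eta)\,\Vert\,\mathrm{Poi}(\lambda)\big)\le C\beta/2.
\end{equation}

\begin{lemma}\label{lem:info}
If $\lambda\ge K$, $\beta\le1/K$ and $B\ge C$, then every $B$-bit randomized function $U$ of $Y$ satisfies $I(V;U)\le10\beta B/K$.
\end{lemma}
\begin{IEEEproof}
Let $U_i=(U,Y_1,\ldots,Y_{i-1})$. The groups are independent, so $V_i\to Y_i\to U_i$ is a Markov chain, and
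\[
I(V;U)\le\sum_iI(V_i;U_i),\qquad\sum_iI(Y_i;U_i)=I(Y;U)\le B.
\]
Fix $i$, and let the subscript $0$ denote conditioning on $V_i=0$. Mutual information is concave in the input law, so $I_0(Y_i;U_i)\le2I(Y_i;U_i)$.

The likelihood ratio of $V_i=v$ to $V_i=0$ is $\Lambda_v=e^{-\lambda\eta}(1+\eta)^{Y_{i,v}}$. Put $\psi_v=(Y_{i,v}-\lambda)/\sqrt\lambda$ and $a_v=\E_0[\psi_v\mid U_i]$. Direct computation gives
\[
\E_0(\Lambda_v-1-\sqrt\beta\psi_v)^2=e^\beta-1-\beta\le\beta^2.
\]
Bounding relative entropy by the $\chi^2$ divergence,
\[
I(V_i;U_i)\le\frac1{2K}\sum_v\E_0\big(\E_0[\Lambda_v-1\mid U_i]\big)^2\le\frac\beta K\sum_v\E_0a_v^2+\beta^2.
\]

Under $\Prb_0$, the $\psi_v$ are independent, and $\E_0e^{x\psi_v}\le e^{x^2}$ for $|x|\le\sqrt\lambda$. For each value of $U_i$, apply the Donsker--Varadhan inequality to $\sum_vx_v\psi_v$ with $x_v=\frac12a_v\one\{|a_v|\le2\sqrt\lambda\}$. Averaging gives
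\[
\sum_v\E_0a_v^2\one\{|a_v|\le2\sqrt\lambda\}\le4I_0(Y_i;U_i).
\]
The remaining part is at most $\sum_v\E_0\psi_v^4/(4\lambda)\le K/\lambda\le1$. Summing over $i$ yields
\[
I(V;U)\le\beta(8B+C)/K+C\beta^2\le10\beta B/K.
\]
\end{IEEEproof}

First take $K=3000>e^8$ and $\beta=1/M$. Even with all counts available, \eqref{eq:raw} gives $I(V;\hat\pi)\le C/2$. By \eqref{eq:fano}, $\E\sum_i\hat\pi_{i,V_i}\le C/8$. The resulting loss $\eta/(32K)$ is of order $\sqrt{C/(M\tau)}$. Since $B\ge C$, this also covers the communication term when $M<e^{32}$.

For $M\ge e^{32}$ and finite $B$, take
\[
K=\lceil M^{1/4}\rceil,\qquad\beta=\frac{CK\log K}{80MB}\le\frac1K.
\]
Lemma~\ref{lem:info} and \eqref{eq:raw} give $I(V;\hat\pi)\le C/2+(C/8)\log K$. By \eqref{eq:fano}, $\E\sum_i\hat\pi_{i,V_i}\le C/4$. The loss $\eta/(32K)$ is now of order $C\sqrt{\log M/(MB\tau)}$.

\subsection{The Terms $\Delta$ and $C/\tau$}
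In both constructions, every group has one planted file, chosen uniformly and independently.

For the term $\Delta$, take $K=4$. Requests up to slot $T$ are i.i.d. and uniform on the $4C$ files. The next request is a uniform planted file with probability $\Delta$, and is uniform on the $4C$ files otherwise. Then $\Dis\le\Delta$, $\Mis=0$, and the loss is at least $\Delta L/C$. The output is independent of $V$, so $\E L\ge3C/4$.

For the term $C/\tau$, take $K=2^{MB+2}$. Each request independently selects each planted file with probability $1/(2\tau)$, and is otherwise uniform on the $CK$ files. The loss is at least $L/(2\tau)$. With probability at least $1/2$, no request at $b$ selects $V_i$ by the first mechanism. On that event, $V_i$ remains uniform given the demands of $b$. Given these demands, there are at most $2^{MB}$ possible outputs, of total mass at most $C2^{MB}$. Hence
\[
\E\sum_i\hat\pi_{i,V_i}\le C/2+C2^{MB}/K=3C/4,
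\]
and $\E L\ge C/4$. \hfill$\blacksquare$

\end{document}
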